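# Randomised Bilateral Trade with Arbitrary Non-negative Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer and a seller may conclude one of finitely many deals, such as a quantity of a good or a bundle of items. Each has a private non-negative value or cost for every deal. We study mechanisms that are dominant strategy incentive compatible (DSIC) in expectation, and individually rational (IR) and strongly budget balanced (SBB) in every realisation. With one deal, these are known to be random fixed prices. We introduce *ratio mechanisms*, in which the reports determine the deal. With two or more deals, mixtures of ratio mechanisms are, up to null sets, the only mechanisms of this kind that never choose a dominated deal. This holds for unrestricted non-negative valuations and for non-decreasing ones.

For independent priors, a ratio mechanism that knows only the seller's expected initial value is a $2$-approximation to the optimal social welfare. For unrestricted non-negative valuations, no mechanism with the three properties guarantees a factor below $2$ for all numbers of deals. For non-decreasing valuations over quantities or bundles we obtain the factor $7/4$. The best earlier bound we know of is about $2.355$.

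## 1 Introduction

In a two-sided market both buyers and sellers act strategically. The smallest such market has one agent on each side, and even there efficiency conflicts with incentives [14]. One therefore asks how much welfare can be obtained subject to three requirements.

- *DSIC:* whatever the other agent reports, truthful reporting maximises an agent's expected utility.
- *IR:* no realised outcome is worse for a truthful agent than not trading.
- *SBB:* the seller receives exactly what the buyer pays.

For a single item, these requirements force a random fixed price [9, 5]. Often, however, the agents must also settle *what* to trade. Gerstgrasser, Goldberg, de Keijzer, Lazos and Skopalik [7] studied the choice of a quantity. They showed that, for general increasing valuations, a deterministic mechanism must fix both the quantity and the price in advance. They left open whether the approximation factor $(2e-1)/(e-1)\approx 2.582$ can be improved for these valuations.

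These results suggest that the deal must always be chosen before the agents report. We show that this is false for randomised mechanisms. If the price is drawn from a suitable distribution, the buyer and the seller *rank all deals in the same order*, whatever their valuations. The mechanism can then choose the deal that both like best.

**Our Contribution.** The ratio mechanism with parameter $t>0$ chooses the deal that maximises $(\text{value}+t)/(\text{cost}+t)$. It offers this deal at a random price with distribution function $p/(p+t)$. All values and costs below are non-negative, and priors are independent.

Our first result is a characterisation (Theorem 3.2). Suppose there are at least two deals, and a DSIC, IR, SBB mechanism never chooses a deal that is dominated in value and cost. Then it agrees almost everywhere with a mixture of ratio mechanisms. No smoothness or symmetry is assumed.

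Our second result is the exact welfare guarantee for unrestricted valuations. Let $\mu$ be the seller's expected initial value and $OPT$ the expected optimal welfare. A ratio mechanism obtains at least
$$\mu+\bigl(\sqrt{OPT}-\sqrt{\mu}\bigr)^2\;\ge\;OPT/2 ,$$
and the factor $2$ needs only knowledge of $\mu$ (Theorem 4.1). For every $0<\mu<OPT$, the left-hand side is the best guarantee of *any* DSIC, IR, SBB mechanism as the number of deals grows (Theorem 4.3). That bound makes no assumption about dominated deals. A fixed offer, in contrast, can lose a factor arbitrarily close to the number of deals.

Our third result concerns non-decreasing valuations over quantities or over bundles of distinct items, with arbitrary complementarities. Here we obtain a $7/4$-approximation (Theorem 4.2). This answers the question of [7] for mechanisms that are truthful in expectation.

**Related Literature.** For one item, Blumrosen and Dobzinski [3] showed that a fixed price obtains a $1-1/e$ fraction of the optimal welfare. After improvements in [4, 12], the exact fraction $\alpha=0.738024\ldots$ was found in [10, 11]. By offering the whole endowment as one item, [3] obtain the factor $1+1/\alpha$ for monotone valuations. With the exact constant, this is the bound $2.355$ quoted above, and it is attained deterministically. Our upper bounds borrow from [3, 7] the device of fixing the buyer's valuation. Theorem 4.2 also uses a uniform price scaled by the seller's mean, as Cai and Wu [4] do for one item.

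Earlier work on choosing among several deals in dominant strategies is largely negative. Segal-Halevi and Hassidim [16] show that, with $k$ kinds of goods at exogenous prices and a buyer who wants one good, only a $1/k$ fraction of the gain from trade can be guaranteed. Nath and Sandholm [15] show that deterministic, neutral, budget balanced mechanisms must ignore some agent, and note that little is known about the randomised case. Other recent work relaxes our requirements: [2] treats multidimensional markets with Bayesian incentives, and [1] treats money burning for one item.

Our characterisation resembles Gibbard's random dictatorship theorem [8], where a Pareto condition also forces a mixture of simple rules. One of the two differential equations in our proof is John's equation. Galichon [6] observed its role in mechanism design and its link to mixtures of affine maximisers.

## 2 Preliminaries

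There is a finite, partially ordered set $D$ of *deals*, at most one of which is concluded. Let $\mathcal V(D)$ be the cone of non-decreasing functions $D\to\mathbb R_{\ge0}$. The buyer has values $v\in\mathcal V(D)$ and the seller has costs $c\in\mathcal V(D)$. Three cases are of particular interest.

- *Multi-unit trade.* $D$ is the chain $1<\dots<k$, and $c_q$ is the value the seller loses by giving up $q$ units. These are the general increasing valuations of [7], with ties allowed.
- *Bundles.* $D$ consists of the non-empty subsets of a set of items, ordered by inclusion.
- *Unrestricted valuations.* No two deals are comparable, so $\mathcal V(D)=\mathbb R_{\ge0}^D$. An example is a contractor who can take on one of several jobs.

The seller's *initial value* is $\sigma(c)=\max_d c_d$. In the first two cases this is her value for everything she owns. Concluding deal $d$ changes the social welfare from $\sigma(c)$ to $\sigma(c)+v_d-c_d$.

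A *mechanism* is a Borel map from reports $(v,c)$ to lotteries over outcomes. An outcome is either no trade and no payment, or a deal $d$ and a price $p$ that the buyer pays to the seller. SBB is thus part of the definition. IR means that $c_d\le p\le v_d$ almost surely when $d$ is traded. As in [7], DSIC and IR are required on the whole valuation class.

Let $x_d(v,c)$ be the probability that $d$ is traded. Let $U(v,c)$ and $W(v,c)$ be the expected utility gains of the buyer and the seller. Both are non-negative, and
$$U+W=\sum_d (v_d-c_d)\,x_d .\tag{1}$$
We call this sum the *gain*. DSIC says that $x$ is a subgradient of $U$ in $v$ and that $-x$ is a subgradient of $W$ in $c$. This gives the standard envelope formulas
$$\begin{aligned}
U(v',c)-U(v,c)&=\int_0^1 (v'-v)\cdot x\bigl(v+\theta(v'-v),c\bigr)\,d\theta,\\
W(v,c')-W(v,c)&=-\int_0^1 (c'-c)\cdot x\bigl(v,c+\theta(c'-c)\bigr)\,d\theta .
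\end{aligned}\tag{2}$$
So $U$ is convex, Lipschitz and non-decreasing in $v$, and $W$ is convex, Lipschitz and non-increasing in $c$. Changing an agent's numbers for deals that stay untraded does not change that agent's utility.

At the *constant profile* $v\equiv b$, $c\equiv s$, we write $u(b,s)$ and $w(b,s)$ for the two utilities and $z(b,s)$ for the total probability of trade. Then $u+w=(b-s)z$. By convexity, $z$ is non-decreasing in $b$ and non-increasing in $s$.

In the Bayesian setting, $v$ and $c$ are drawn independently from known distributions. Put
$$G=\max\{0,\max_d(v_d-c_d)\},\qquad \mu=\mathbf E[\sigma(c)],\qquad OPT=\mu+\mathbf E[G].$$
We assume $0<\mu\le OPT<\infty$. The expected welfare $SW$ of a mechanism is $\mu$ plus its expected gain. The mechanism is an *$a$-approximation* if $SW\ge OPT/a$.

## 3 Characterisation

Deal $d$ is *dominated* at $(v,c)$ if some $d'$ has $v_{d'}\ge v_d$ and $c_{d'}\le c_d$, with at least one strict inequality. A mechanism is *non-wasteful* if it never trades a dominated deal. In multi-unit trade, for example, it may not transfer a last additional unit that is worthless to the buyer and costly to the seller. It remains free not to trade at all.

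**Definition 3.1.** For $t>0$, the *ratio mechanism* $\mathbb M_t$ acts as follows.

1. Choose a deal $d$ maximising $(v_d+t)/(c_d+t)$, breaking ties in a fixed order.
2. Independently, draw a price $p\ge0$ with density $t/(p+t)^2$.
3. Trade $d$ at price $p$ if $c_d\le p\le v_d$. Otherwise do not trade.

For a measure $\nu$ on $(0,\infty)$ of mass at most $1$, the *mixture* $\mathbb M_\nu$ draws $t$ from $\nu$ and runs $\mathbb M_t$. With the remaining probability it does not trade.

**Theorem 3.2.** *Let $D$ be any finite partially ordered set.*

*(a) Every $\mathbb M_\nu$ is DSIC, IR, SBB and non-wasteful.*

*(b) Let $|D|\ge2$, and let $\mathbb M$ be DSIC, IR, SBB and non-wasteful. Then there is a $\nu$ such that $\mathbb M$ and $\mathbb M_\nu$ have the same probabilities $x_d$ and the same expected payment at Lebesgue-almost every profile.*

*Proof of (a).* It suffices to treat $\mathbb M_t$. IR and SBB hold by construction. A dominated deal has a strictly smaller ratio than a deal dominating it, so it is never chosen.

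Let $\rho_d=\max\{1,(v_d+t)/(c_d+t)\}$. Direct integration gives
$$\begin{aligned}
\mathbf E\bigl[(v_d-p)_+\,\mathbf 1[p\ge c_d]\bigr]&=t\,(\rho_d-1-\ln\rho_d),\\
\mathbf E\bigl[(p-c_d)_+\,\mathbf 1[p\le v_d]\bigr]&=t\,(\ln\rho_d-1+1/\rho_d).
\end{aligned}\tag{3}$$
Both right-hand sides are increasing functions of the same number $\rho_d\ge1$.

Fix the seller's report $c$. Any report by the buyer selects some deal $d$, independently of $p$, and leads to trade only when $p\ge c_d$. His expected utility is therefore at most the first expression in (3), evaluated at his true value. Truthful reporting attains the maximum of this expression over $d$. The same argument, with the second expression, applies to the seller. ∎

Adding the two lines of (3) shows that the gain of $\mathbb M_t$ is
$$t\,(\rho+1/\rho-2),\qquad\text{where }\rho=\max_d\rho_d .\tag{4}$$
At constant profiles, $\mathbb M_\nu$ trades with probability
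$$z_\nu(b,s)=\int\frac{t\,(b-s)_+}{(b+t)(s+t)}\,d\nu(t)\;\le\;\frac{(b-s)_+}{(\sqrt b+\sqrt s)^2},\tag{5}$$
because $(b+t)(s+t)\ge t(\sqrt b+\sqrt s)^2$. We write $u_\nu$ and $w_\nu$ for the corresponding utilities.

With one deal, every price distribution is truthful. With two or more, a non-wasteful mechanism can only use the distribution functions $\int p/(p+t)\,d\nu(t)$. By Löwner's theorem [13], these are exactly the operator monotone functions from $(0,\infty)$ to $[0,1]$ that tend to $0$ at $0$. Our proofs do not use this fact.

Part (b) is proved in Appendix A. Informally, one looks at two almost identical deals. When the mechanism shifts probability from one to the other, both agents must be indifferent about the shift. This restricts the price distribution, as the following lemma states. It allows an error term because we also need it for mechanisms that are wasteful.

**Lemma 3.3.** *Consider a sequence of DSIC, IR, SBB mechanisms, indexed by $n$, for the chain with two deals. Denote the profile $v=(b,b+\beta)$, $c=(s,s+\gamma)$ by $(b,s;\beta,\gamma)$. Suppose that, in $L^1_{\rm loc}((0,\infty)^3)$,*
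$$w_n(b,s)-W_n(b,s;0,\gamma)\to0\qquad\text{and}\qquad u_n(b+\beta,s)-U_n(b,s;\beta,0)\to0 .\tag{6}$$
*Then there is a $\nu$ of mass at most $1$ such that, along a subsequence, $(u_n,w_n,z_n)$ converges to $(u_\nu,w_\nu,z_\nu)$, weak-$*$ on bounded subsets of $(0,\infty)^2$.*

**Corollary 3.4.** *If $|D|\ge2$ and $\mathbb M$ is DSIC, IR, SBB and non-wasteful, then $(u,w,z)=(u_\nu,w_\nu,z_\nu)$ almost everywhere for some $\nu$.*

*Proof.* Call one maximal element of $D$ deal 2, and restrict to types that are constant on the other deals. Merge those into deal 1. This gives a non-wasteful mechanism for the two-deal chain.

Deal 2 is dominated when $\beta=0<\gamma$, and deal 1 is dominated when $\gamma=0<\beta$. By (2), both differences in (6) are identically zero. Apply Lemma 3.3 to the constant sequence. ∎

The rest of the proof shows that a non-wasteful mechanism is determined by its behaviour at constant profiles.

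## 4 Approximation Mechanisms

We start with a guarantee that holds for every set of deals.

**Theorem 4.1.** *For every $D$ and all independent priors, $\mathbb M_t$ satisfies*
$$SW\;\ge\;\mu+\frac{t\,(OPT-\mu)^2}{(OPT+t)(\mu+t)} .$$
*In particular, $t=2\mu$ gives a $2$-approximation, and $t=\sqrt{\mu\cdot OPT}$ gives $SW\ge\mu+(\sqrt{OPT}-\sqrt\mu)^2$.*

*Proof.* Fix $v$, and let $b=\max_d v_d$ and $\bar G=\mathbf E[G\mid v]$. We have $b-\sigma(c)\le G\le b$. By independence,
$$b\le\bar G+\mu .\tag{7}$$
If $G>0$ and $d$ is an efficient deal, then
$$\rho\ge\frac{v_d+t}{v_d-G+t}\ge\frac{b+t}{b-G+t}.$$
By (4), the gain is therefore at least
$$L_b(G)=\frac{t\,G^2}{(b+t)(b+t-G)} ,$$
and this also holds when $G=0$. The function $L_b(G)$ is convex in $G$ and non-increasing in $b$. Jensen's inequality and (7) give
$$\mathbf E[\text{gain}\mid v]\;\ge\;L_b(\bar G)\;\ge\;\frac{t\,\bar G^2}{(\bar G+\mu+t)(\mu+t)} .\tag{8}$$
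The last expression is convex in $\bar G$, and $\mathbf E[\bar G]=OPT-\mu$. A second use of Jensen's inequality proves the main claim.

For $t=2\mu$, the bound exceeds $OPT/2$ by $(OPT-4\mu)^2/\bigl(6(OPT+2\mu)\bigr)\ge0$. For $t=\sqrt{\mu\cdot OPT}$, use $(OPT+t)(\mu+t)=t(\sqrt{OPT}+\sqrt\mu)^2$. ∎

With quantities or bundles, the seller can also hand over everything. Offering this deal as well improves the factor.

**Theorem 4.2.** *Suppose $D$ has a greatest element $\top$. With probability $4/7$, run $\mathbb M_{4\mu/3}$. With probability $3/7$, offer $\top$ at a price drawn uniformly from $[0,8\mu/3]$. This mechanism is DSIC, IR and SBB, and it is a $7/4$-approximation for all independent priors.*

*Proof.* Both branches have the three properties, and the choice between them is independent of the reports. Scale so that $\mu=1$ and $t=4/3$. Fix $v$, so that $b=v_\top$ and $\sigma=c_\top$.

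The second branch gains $\frac38(b-\sigma)_+(\min\{b,8/3\}-\sigma)_+$. This is a product of two non-negative, non-increasing convex functions of $\sigma$, so it is convex. Its expectation is thus at least its value at $\sigma=1$. Put
$$\Lambda(b)=\tfrac98\,(b-1)_+\bigl(\min\{b,8/3\}-1\bigr)_+,\qquad y=\frac{\bar G}{b+4/3}\in[0,1).$$
Then $L_b(\bar G)=4y^2/(3(1-y))$. By the first inequality in (8), the value of $7\,SW-4\,OPT$ conditional on $v$ is at least
$$E(b,y)=3+\Lambda(b)+\frac{16y^2}{3(1-y)}-4\,(b+4/3)\,y .$$
We show that this is positive.

Suppose first that $b\le8/3$. Then $\Lambda(b)=\frac98(b-1)_+^2\ge4y(b-1)-\frac{32}9y^2$. Hence, for every $y\in[0,1)$,
$$9(1-y)\,E(b,y)\;\ge\;27-111y+100y^2+32y^3\;\ge\;27-119y+132y^2\;>\;0 .$$
The middle step uses $y(y-\frac12)^2\ge0$, and the last quadratic has discriminant $-95$.

Now suppose that $b>8/3$, so that $\Lambda(b)=\frac{15}8(b-1)$. Inequality (7) says that $b\le b^*$, where $b^*=1+7y/(3(1-y))$. For fixed $y$, the function $E$ is affine in $b$ on $[8/3,b^*]$. It is positive at $8/3$ by the first case. At the other end,
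$$24(1-y)\,E(b^*,y)=72-191y+128y^2>0,$$
since the discriminant is $-383$. ∎

For bundles, no lottery over offers of one fixed bundle guarantees a factor below $2$. Take $2m$ items. Let a bundle cost $0$ if it has at most $m$ items and $1$ otherwise. Let the buyer have value $1$ for the supersets of a uniformly random $m$-set and $0$ for other bundles. Then $OPT=2$, while a fixed offer has welfare at most $1+1/\binom{2m}{m}$.

We now show that Theorem 4.1 is best possible.

**Theorem 4.3.** *Fix $0<\mu<\omega$ and put $S^*=\mu+(\sqrt\omega-\sqrt\mu)^2$.*

*(a) For every $\varepsilon>0$ and all large $k$, there is an instance with unrestricted valuations over $k$ deals, expected initial value $\mu$ and $OPT=\omega$, on which every DSIC, IR, SBB mechanism has $SW\le S^*+\varepsilon$.*

*(b) For every $D$ with $|D|\ge2$, there is an instance with expected initial value $\mu$ and $OPT=\omega$, on which every non-wasteful DSIC, IR, SBB mechanism has $SW\le S^*$.*

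*For $\omega=4\mu$ we have $S^*=\omega/2$, so the factor $2$ cannot be improved in either case.*

*Proof.* For (b), take $v\equiv\omega$ and $c\equiv\mu$. By Corollary 3.4, $z$ satisfies the bound (5) almost everywhere. Since $z$ is monotone and the bound is continuous, it satisfies it at $(\omega,\mu)$. Thus $SW=\mu+(\omega-\mu)z(\omega,\mu)\le S^*$.

For (a), let $c\equiv\mu$. Let the buyer have value $\omega$ for one uniformly random deal and $0$ for all others. Suppose that, for infinitely many $k$, some mechanism has $SW>S^*+\varepsilon$. By relabelling the deals uniformly at random, we may assume that these mechanisms are symmetric. This preserves the three properties and the welfare.

Call a deal *idle* if it has value $0$ and cost $\mu$. By IR it is never traded. Let $u^j,w^j,z^j$ be the utilities and the trade probability when $j$ deals have value $b$ and cost $s$ and all others are idle. Then
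$$SW=\mu+(\omega-\mu)\,z^1(\omega,\mu).$$

For $2j\le k$, form two groups of $j$ deals and leave the rest idle. Treating each group as one deal gives a mechanism $\mathbb H_j$ for the two-deal chain. At constant profiles it is described by $u^{2j},w^{2j},z^{2j}$. We claim that its utilities satisfy, almost everywhere,
$$w^j(b,s)\le W(b,s;0,\gamma)\le w^{2j}(b,s),\qquad u^j(b+\beta,s)\le U(b,s;\beta,0)\le u^{2j}(b+\beta,s).\tag{9}$$
The two upper bounds follow from the monotonicity of $W$ in $c$ and of $U$ in $v$.

For the first lower bound, raise the cost of the second group to an integer $K>\max\{b,s+\gamma\}$. This does not increase $W$. The second group is now untraded, so lowering its value from $b$ to $0$ leaves $U$ unchanged. This holds for every $b<K$. Differentiating in $b$ shows that the trade probability of the first group is unchanged for almost every $b<K$. By (1), so is $W$. Finally, moving the cost of the second group from $K$ to $\mu$ leaves $W$ unchanged, and we arrive at $w^j(b,s)$.

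For the second lower bound, lower the value of the first group to $0$. This does not increase $U$. Moving its cost from $s$ to $\mu$ then leaves $W$ unchanged, for every $s>0$. Differentiating in $s$ and using (1) shows that $U$ is unchanged for almost every $s$. By symmetry we arrive at $u^j(b+\beta,s)$. This proves (9).

By (9), the functions $u^j$, $w^j$ and $z^j$ are almost everywhere non-decreasing along $j=1,2,4,\dots$. The numbers
$$I_j=\int_0^\infty\!\!\int_0^\infty (u^j+w^j)\,e^{-b-s}\,db\,ds$$
lie in $[0,1]$. So some power of two $j=j(k)\le k/2$ satisfies $I_{2j}-I_j\le1/\lfloor\log_2k\rfloor$. By (9), the mechanisms $\mathbb H_{j(k)}$ satisfy (6) as $k\to\infty$. Lemma 3.3 gives $z^{2j(k)}\to z_\nu$ along a subsequence.

Fix $0<\eta<\mu$ and let $Q=[\omega,\omega+\eta]\times[\mu-\eta,\mu]$. By monotonicity, $z^1(\omega,\mu)$ is at most the average of $z^1$ over $Q$. This is at most the average of $z^{2j(k)}$, which tends to the average of $z_\nu$. Applying (5) and letting $\eta\to0$ gives, along the subsequence,
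$$\limsup z^1(\omega,\mu)\le\frac{\omega-\mu}{(\sqrt\omega+\sqrt\mu)^2}.$$
Hence $\limsup SW\le S^*$, a contradiction. ∎

On the instance in (a), a fixed offer has welfare at most $\mu+(\omega-\mu)/k$. Its approximation factor thus approaches $k$ or more as $\omega/\mu\to\infty$.

We have not determined the optimal factor for non-decreasing valuations. Theorems 4.2 and 4.3(b) show that, for quantities and bundles, an optimal mechanism must sometimes trade a dominated deal. Our lower bound uses IR and SBB in every realisation. We do not know whether it survives if IR is required only in expectation, or if money may be burnt.

## References

[1] M. Babaioff, N. Nisan, A. Shaulker. The power and limits of money burning in bilateral trade. arXiv:2611.05505, 2026.

[2] D. Bergemann, Y. Cai, K. Wang, J. Wu, R. Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.

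[3] L. Blumrosen, S. Dobzinski. (Almost) efficient mechanisms for bilateral trading. *Games and Economic Behavior*, 2021. arXiv:1604.04876.

[4] Y. Cai, J. Wu. On the optimal fixed-price mechanism in bilateral trade. *STOC*, 2023.

[5] J. Čopič, C. Ponsatí. Optimal robust bilateral trade: risk neutrality. *Journal of Economic Theory*, 2016.

[6] A. Galichon. Fritz John's equation in mechanism design. arXiv:2108.10538, 2021.

[7] M. Gerstgrasser, P. W. Goldberg, B. de Keijzer, P. Lazos, A. Skopalik. Multi-unit bilateral trade. *AAAI*, 2019. arXiv:1811.05130.

[8] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 1977.

[9] K. M. Hagerty, W. P. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 1987.

[10] T. Jiang, M. Gao, S. Cai. Preprint on the exact fixed-price welfare ratio, 2026, as cited in [11].

[11] T. Lin, Y. Shi, K. Dong, J. Li, S. Yu, H. Zhang. The exact welfare guarantee of fixed-price bilateral trade. arXiv:2609.35888, 2026.

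[12] Z. Liu, Z. Ren, Z. Wang. Improved approximation ratios of fixed-price mechanisms in bilateral trades. *STOC*, 2023.

[13] K. Löwner. Über monotone Matrixfunktionen. *Mathematische Zeitschrift*, 1934.

[14] R. B. Myerson, M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.

[15] S. Nath, T. Sandholm. Efficiency and budget balance in general quasi-linear domains. arXiv:1610.01443, 2016.

[16] E. Segal-Halevi, A. Hassidim. Truthful bilateral trade is impossible even with fixed prices. arXiv:1711.08057, 2017.

## A Proof of the Characterisation

We first prove Lemma 3.3, then a uniqueness lemma for chains, and finally Theorem 3.2(b). Derivatives are taken in the sense of distributions, and identities between functions hold almost everywhere.

*Proof of Lemma 3.3.*

**Step 1: the limit.** Let $X_n=x_2$ and $Z_n=x_1+x_2$ for the $n$-th mechanism. For each fixed $(\beta,\gamma)$, equations (1) and (2) give
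$$\partial_bU_n=Z_n=-\partial_sW_n,\qquad U_n+W_n=(b-s)Z_n+(\beta-\gamma)X_n .\tag{10}$$
By convexity, $X_n$ is non-increasing in $\gamma$. By IR, $X_n=0$ on the region $R=\{s+\gamma>b+\beta\}$. Also $0\le U_n,W_n\le b+\beta$, and both vanish when $s>b+\beta$.

Pass to a subsequence along which all these functions converge weak-$*$ on bounded sets. Do the same for their restrictions to $\beta=0$, to $\gamma=0$, and to $\beta=\gamma=0$. We denote limits by dropping $n$. The properties just listed, and the envelope formulas in $\beta$ and $\gamma$, pass to the limit.

By (6), $W|_{\beta=0}=w(b,s)$. So by (10), $U|_{\beta=0}-u(b,s)$ does not depend on $b$. It vanishes for $b<s$, hence everywhere. Similarly, (6) gives $U|_{\gamma=0}=u(b+\beta,s)$. So $W|_{\gamma=0}-w(b+\beta,s)$ does not depend on $s$, and it vanishes because it does so for large $s$. Define
$$A=\int_0^\beta X\,d\beta',\qquad B=\int_\gamma^\infty X\,d\gamma' .$$
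The envelope formulas now read $U=u(b,s)+A$ and $W=w(b+\beta,s)-\int_0^\gamma X\,d\gamma'$.

On $R$ we have $A=0$, so $W-w(b,s)$ does not depend on $s$ there. The region $R$ is closed under increasing $s$, and the difference vanishes for large $s$. Hence $W=w(b,s)$ on $R$. It follows that
$$\int_0^\infty X\,d\gamma=w(b+\beta,s)-w(b,s),\tag{11}$$
and that $W=w(b,s)+B$ everywhere. Subtracting from (10) its version at $\beta=\gamma=0$ gives
$$\partial_bA+\partial_sB=0,\qquad A+B=(b-s)\,\partial_bA+(\beta-\gamma)X .\tag{12}$$
Apply $\partial_\beta\partial_\gamma$ to both identities. This yields
$$\partial_b\partial_\gamma X=\partial_s\partial_\beta X,\qquad (b-s)\,\partial_b\partial_\gamma X+(\beta-\gamma)\,\partial_\beta\partial_\gamma X=0 .\tag{13}$$

**Step 2: two almost identical deals.** Put $X^\varepsilon(b,s;\beta,\gamma)=X(b,s;\varepsilon\beta,\varepsilon\gamma)$. Each $X^\varepsilon$ satisfies (13). Let $\bar X$ be a weak-$*$ limit point, as $T\to\infty$, of the averages
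$$\frac1T\int_T^{2T}X^{\exp(-\tau)}\,d\tau .$$
Rescaling $(\beta,\gamma)$ by a fixed factor changes such an average by $O(1/T)$. Therefore $\bar X=Y(b,s,\lambda)$, where $\lambda=\gamma/\beta$. The function $Y$ takes values in $[0,1]$, is non-increasing in $\lambda$, and vanishes for $b<s$. Moreover, $\bar X$ satisfies (13).

We claim that
$$\partial_bw(b,s)=\int_0^\infty Y(b,s,\lambda)\,d\lambda .\tag{14}$$
Fix a smooth, compactly supported $\varphi\ge0$ on $(0,\infty)^2$. By (11), as $\varepsilon\to0$,
$$\int_1^2\!\!\iint\varphi\int_0^\infty X^\varepsilon\,d\gamma\,db\,ds\,d\beta\;\longrightarrow\;\tfrac32\,\langle\partial_bw,\varphi\rangle .\tag{15}$$
The same integral of $\bar X$ equals $\frac32\iint\varphi\int_0^\infty Y\,d\lambda\,db\,ds$. So (14) follows once we show that large $\gamma$ contributes uniformly little to (15).

Let
$$A_0=\int_0^\infty A\,d\gamma=\int_0^\beta\bigl(w(b+\beta',s)-w(b,s)\bigr)\,d\beta',\qquad B_0=\int_0^\infty B\,d\gamma=\int_0^\infty\gamma X\,d\gamma .$$
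By (12), $\partial_sB_0=-\partial_bA_0$. Test this against $\Phi(b,s)=\int_0^s\varphi(b,s')\,ds'$, which is permitted because $A_0$ and $B_0$ vanish for $s>b+\beta$. For almost every small $\beta$ we get
$$\iint\varphi\,B_0\,db\,ds=-\iint\partial_b\Phi\cdot A_0\,db\,ds\;\le\;C\beta^2 ,$$
where $C$ depends only on $\varphi$. The inequality follows by moving the shift $\beta'$ from $w$ onto the smooth function $\partial_b\Phi$.

After rescaling, $\iint\varphi\int_0^\infty\gamma X^\varepsilon\,d\gamma\,db\,ds\le4C$ for small $\varepsilon$ and almost every $\beta\in[1,2]$. Thus the range $\gamma>K$ contributes at most $4C/K$ to (15). This proves (14).

**Step 3: solving the equations.** Let $N=-\lambda\,\partial_\lambda Y$. It is a non-negative Radon measure on $(0,\infty)^3$, which we write as a generalised density. We have $\partial_\gamma\bar X=-N/(\lambda\beta)$ and $\partial_\beta\bar X=N/\beta$. So (13) becomes
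$$\partial_bN+\lambda\,\partial_sN=0,\qquad (b-s)\,\partial_bN=\lambda(1-\lambda)\,\partial_\lambda N .$$

The map $(b,s,\lambda)\mapsto(\lambda,h)$ with $h=\lambda b-s$ has connected fibres. The first equation therefore says that $N=\tilde N(\lambda,h)$ for a non-negative measure $\tilde N$ on $(0,\infty)\times\mathbb R$. The second becomes
$$(\lambda-1)\,\partial_\lambda\tilde N+h\,\partial_h\tilde N=0 .$$
This means that $\tilde N$ scales like planar Lebesgue measure under contractions towards the point $(1,0)$.

Every point with $\lambda>1$ or $h<0$ is the image of a point with $b<s$, where $N$ vanishes. So $\tilde N$ is supported on $\{\lambda\le1,\ h\ge0\}$.

On the line $\lambda=1$, scaling forces the segment $0\le h\le H$ to have mass $\kappa H^2/2$ for a constant $\kappa\ge0$. Then $Y$ jumps by $\kappa(b-s)_+$ at $\lambda=1$. Since $0\le Y\le1$ and $b-s$ is unbounded, $\kappa=0$.

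On $\lambda<1$, scaling says that $\tilde N=\psi(t)$, where $t=h/(1-\lambda)$ and $\psi$ is a non-negative measure on $[0,\infty)$. For $b\le s$ we have $t<0$, so there is no mass. For $b>s$ we can change variables by
$$\lambda=\frac{s+t}{b+t},\qquad d\lambda=\frac{b-s}{(b+t)^2}\,dt .$$
By (14), $Y$ is integrable in $\lambda$ after testing in $(b,s)$. As it is also monotone, $\int Y\,d\lambda=\int N\,d\lambda$. Hence
$$\partial_bw=(b-s)_+\int\frac{d\psi(t)}{(b+t)^2}.$$

**Step 4: the measure $\nu$.** Since $w=0$ for $b<s$, we obtain for $b>s$
$$w=\int\!\!\int_s^b\frac{p-s}{(p+t)^2}\,dp\,d\psi(t),\qquad z=-\partial_sw=\int\Bigl(\frac1{s+t}-\frac1{b+t}\Bigr)\,d\psi(t).$$
We know that $z\le1$. Letting $s\to0$ and $b\to\infty$, monotone convergence shows that $\psi(\{0\})=0$ and $\int d\psi(t)/t\le1$. Put $d\nu=d\psi/t$. Then $w=w_\nu$ and $z=z_\nu$, and so $u=(b-s)z-w=u_\nu$. ∎

**Lemma A.1.** *Let $\mathbb M$ and $\mathbb M'$ be non-wasteful DSIC, IR, SBB mechanisms for the chain with $k$ deals. If both agents' utilities agree at almost every constant profile, then they agree at almost every profile.*

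*Proof.* We use induction on $k$. The case $k=1$ is the hypothesis. For $k\ge2$, let $\bar v,\bar c$ denote the first $k-1$ coordinates, and put $\beta=v_k-v_{k-1}$ and $\gamma=c_k-c_{k-1}$. Let $\Delta U$ and $\Delta W$ be the differences of the utilities in the two mechanisms.

For fixed $(\beta,\gamma)$, formula (2) gives $\nabla_{\bar v}\Delta U=-\nabla_{\bar c}\Delta W$ for almost every $(\bar v,\bar c)$. This has two consequences, in which "vanishes" means for almost every $(\bar v,\bar c)$.

- (i) If $\Delta U$ vanishes, so does $\Delta W$. Indeed, $\Delta W$ is then constant in $\bar c$, and it is zero when $c_1>v_k$.
- (ii) If $\beta=0$ and $\Delta W$ vanishes, so does $\Delta U$. Indeed, $\Delta U$ is then constant in $\bar v$, and it is zero at $v=0$.

At $\beta=\gamma=0$, merging the last two deals gives non-wasteful mechanisms for a shorter chain. Both differences vanish by induction.

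At $\beta=0<\gamma$, deal $k$ is dominated. So $\Delta W$ is the same as at $\gamma=0$, and by (ii) both differences vanish.

At $\gamma=0<\beta$, deal $k-1$ is dominated. So raising $v_{k-1}$ to $v_k$ does not change $\Delta U$, and by (i) both differences vanish.

Let $\delta=x_k-x'_k$. By these boundary values and Fubini's theorem,
$$\Delta U=\int_0^\beta\delta\,d\beta',\qquad\Delta W=-\int_0^\gamma\delta\,d\gamma' .\tag{16}$$
Let $\partial_v$ and $\partial_c$ denote the derivatives that raise all values, or all costs, together. Then
$$\partial_v\Delta U=-\partial_c\Delta W .\tag{17}$$
On $\{c_k>v_k\}$, IR gives $\delta=0$, so $\Delta U=0$ by (16). By (17), and because $\Delta W=0$ for large costs, $\Delta W=0$ there too. Both differences thus have bounded support in $\gamma$. For integers $r\ge0$, define
$$P_r=\int_0^\infty\gamma^r\Delta U\,d\gamma,\qquad Q_r=\int_0^\infty\gamma^r\Delta W\,d\gamma .$$

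Integration by parts in (16) gives $\int_0^\infty\delta\,d\gamma=0$, and $\int_0^\infty\gamma^r\delta\,d\gamma=rQ_{r-1}$ for $r\ge1$. Therefore
$$P_0=0,\qquad P_r=r\int_0^\beta Q_{r-1}\,d\beta'\quad(r\ge1).$$
By (17), $\partial_vP_r=-\partial_cQ_r$, and $Q_r=0$ when $c_1>v_k$. So $P_r=0$ implies $Q_r=0$, which in turn implies $P_{r+1}=0$. All moments therefore vanish. By the Weierstrass approximation theorem, $\Delta U=\Delta W=0$ almost everywhere. ∎

*Proof of Theorem 3.2(b).* Choose $\nu$ by Corollary 3.4. Each linear extension of $D$ defines a subcone of $\mathcal V(D)$, consisting of the types that are non-decreasing along it. On this subcone, $\mathbb M$ and $\mathbb M_\nu$ are non-wasteful mechanisms for a chain. By Lemma A.1, their utilities agree almost everywhere on it.

Almost every $c\in\mathcal V(D)$ has distinct coordinates, and sorting them gives a linear extension. Since $U$ is continuous in $v$, the following holds for almost every $c$: the buyer's utility is the same in both mechanisms for every $v$ that is non-decreasing in the order of $c$.

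Fix such a $c$ and an arbitrary $v\in\mathcal V(D)$. Define
$$\hat v_d=\max\{v_{d'}:c_{d'}\le c_d\}.$$
Then $\hat v$ is non-decreasing in the order of $c$. If $\hat v_d>v_d$, then $d$ is dominated by a deal attaining this maximum. It remains dominated along the segment from $v$ to $\hat v$, except possibly at the end point. By (2), $U(v,c)=U(\hat v,c)$ in both mechanisms.

The buyer's utilities therefore agree for almost every $c$ and all $v$. Finally, $x=\nabla_vU$ almost everywhere, and the expected payment is $v\cdot x-U$. Hence these agree almost everywhere as well. ∎
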